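# Maximum Likelihood Ranking Without the Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Bradley–Terry and Plackett–Luce models are commonly fitted with Zermelo's fixed-point iteration. Newman recently proposed an alternative that can be a hundred times faster in practice, but its known convergence rates hold only near the solution. We give a global analysis by treating both methods as ways of balancing the flow into and out of each item. For random tournaments in which the strengths and their reciprocals have bounded mean, Newman's iteration reaches accuracy $\varepsilon$ in $O(\log n\,\log(n/\varepsilon))$ passes from the usual uniform start. Zermelo's iteration needs at least a constant times the largest strength, which can be nearly linear in the number of items $n$. These bounds hold down to the sample size at which the estimate ceases to exist, up to logarithmic factors. For arbitrary data, including multiway comparisons, we determine the complexity of Zermelo's iteration and of the square root of Newman's update. Each equals the mixing time of an explicit Markov chain, up to a factor linear in the initial error, and this factor is unavoidable. A three-player example shows that omitting the square root can cause an exponential slowdown.

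## 1 Introduction

Estimating the strengths of items from comparisons is a basic task in machine learning, with uses in rank aggregation, discrete choice and the evaluation of language models. The standard estimate maximizes the Bradley–Terry or Plackett–Luce likelihood (Fang et al., 2026). It is traditionally computed with the iteration of Zermelo (1929), also known as the MM algorithm (Hunter, 2004). Newman (2023) found that rearranging the likelihood equations gives an iteration that is far faster in experiments. This raises a natural question: *How many passes over the data do these iterations need from an arbitrary start, and is Newman's provably faster?*

Existing theory gives partial answers. Newman proved that his iteration converges when items are updated one at a time, and Han et al. (2026) computed its local convergence factor. Neither result bounds the time needed to reach the local regime. Global rates are known for Zermelo's iteration, but their constants deteriorate exponentially with the range of the log-strengths (Vojnovic et al., 2023; Qu et al., 2023). Bounds of that form cannot explain a speed-up that arises when this range is large.

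Our approach comes from reinforcement learning. To maximize the entropy of a steady state, Adamczyk et al. (2026) derive an update, called EVE, which in its simplest form is the square root of a forward flow divided by a backward flow. The exponent makes the update monotone and homogeneous, so it can be studied globally in Hilbert's projective metric.

Newman's update is also a ratio of flows, with the square root missing. Once the root is restored, the update becomes a composition of arithmetic, geometric and harmonic means. This lets us bound the entire nonlinear trajectory by one Markov chain. Without the root, monotonicity fails in a single coordinate, and we show that this failure is negligible on random tournaments.

We first review the models and the iterations. We then state the results for arbitrary data and for random tournaments, and give examples that show their limits. Related work and a discussion follow, and all proofs are in Appendix A.

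## 2 Background

There are $n\ge2$ items and finitely many contests. Contest $e$ has a set $S_e$ of at least two participants, a winner $i_e\in S_e$, and a weight $w_e>0$. Given strengths $\pi\in\mathbb R^n_{>0}$, item $j\in S_e$ wins with probability $p_{ej}=\pi_j/\sum_{l\in S_e}\pi_l$. We set $p_{ej}=0$ for $j\notin S_e$. The objective is

$$\max_\pi\ \sum_e w_e\log p_{e i_e}(\pi).\tag{1}$$

Contests of size two give the Bradley–Terry model. A Plackett–Luce ranking is a sequence of contests, each among the items not yet ranked.

We assume that the directed graph from losers to winners is strongly connected. Then (1) has a maximizer $\hat\pi$, unique up to scale (Ford, 1957; Hunter, 2004). Hats denote quantities evaluated at $\hat\pi$.

Let each loser $j$ of contest $e$ send a flow $w_ep_{ej}$ to the winner. The flows into and out of item $i$, and its total wins, are

$$A_i(\pi)=\sum_{e:\,i_e=i}w_e(1-p_{ei}),\qquad B_i(\pi)=\sum_{e:\,i_e\ne i}w_ep_{ei},\qquad W_i=\sum_{e:\,i_e=i}w_e .$$

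The likelihood equations say that these flows balance: $\hat A_i=\hat B_i=:\mu_i$ (Maystre & Grossglauser, 2015). Equivalently, $W_i=\sum_ew_e\hat p_{ei}$. The two forms suggest the updates

$$\mathcal Z_i(\pi)=\pi_i\,\frac{W_i}{\sum_e w_ep_{ei}},\qquad\qquad \boxed{\ \mathcal T^\omega_i(\pi)=\pi_i\left(\frac{A_i(\pi)}{B_i(\pi)}\right)^{\omega}.}\tag{2}$$

Here $\mathcal Z$ is Zermelo's update and $\mathcal T^1$ is Newman's. The *square-root update* $\mathcal T^{1/2}$ is the analogue of EVE.

A *pass* updates every item once. In the *parallel* schedule, all items read the values from the previous pass. In the *cyclic* schedule, items $1,\dots,n$ are updated in turn and read the current values.

> **Algorithm 1: Flow-ratio iteration**
>
> **Require:** contests, start $\pi^0>0$, exponent $\omega$, schedule, number of passes $T$
>
> 1. **for** $t=1$ **to** $T$ **do**
> 2. &emsp;**for** $i=1$ **to** $n$ **do**
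> 3. &emsp;&emsp;Compute $A_i,B_i$ from the values prescribed by the schedule
> 4. &emsp;&emsp;$\pi_i\leftarrow\pi_i(A_i/B_i)^\omega$
>
> **Output:** strengths $\pi$

We measure error in Hilbert's projective metric,

$$d_H(\pi,\pi')=\operatorname{osc}\big(\log(\pi/\pi')\big),\qquad \operatorname{osc}(x)=\max_i x_i-\min_i x_i,$$

where operations on vectors are entrywise. Write $\pi^t$ for the iterate after $t$ passes and $R_t=d_H(\pi^t,\hat\pi)$. Thus $R_t$ is the largest error in any pairwise log-odds.

## 3 Results

Local analyses replace an iteration by its Jacobian at $\hat\pi$. We first show that, for $\mathcal Z$ and for $\mathcal T^\omega$ with $\omega\le1/2$, this Jacobian controls the iteration everywhere. We then turn to Newman's exponent $\omega=1$.

### 3.1 Arbitrary Data

For $i\neq j$, let $h_{ij}=\sum_ew_e\hat p_{ei}\hat p_{ej}$. These are the edge weights of the Fisher information matrix. Define a matrix $Q$ with unit row sums by

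$$Q_{ij}=\frac{h_{ij}}{W_i}\ \text{ for }\mathcal Z,\qquad Q_{ij}=\frac{\omega h_{ij}}{\mu_i}\ \text{ for }\mathcal T^\omega\qquad(j\ne i).\tag{3}$$

For the parallel schedule, put $P=Q$. For the cyclic schedule, put $P=Q^{(n)}\cdots Q^{(1)}$, where $Q^{(i)}$ is the identity with its $i$th row replaced by that of $Q$.

**Lemma 1.** *Consider $\mathcal Z$, or $\mathcal T^\omega$ with $0<\omega\le1/2$. Then $P$ is stochastic, irreducible and aperiodic. From every start, $u^t=\pi^t/\hat\pi$ satisfies*

$$\boxed{\ u^t\le P^tu^0\qquad\text{and}\qquad 1/u^t\le P^t(1/u^0).}\tag{4}$$

Define the Dobrushin coefficient and the mixing time of this chain by

$$\Delta(t)=\max_{i,j}\|P^t(i,\cdot)-P^t(j,\cdot)\|_{\rm TV},\qquad \tau=\min\{t:\Delta(t)\le1/4\}.$$

Let $T(R)$ be the least $t$ such that $R_t\le R_0/4$ for every start with $R_0\le R$.

> **Theorem 1 (Complexity is a mixing time).** Consider $\mathcal Z$, or $\mathcal T^\omega$ with $0<\omega\le1/2$, under either schedule. For every strongly connected data set and every start,
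> $$R_t\le 2\log\big(\cosh(R_0/2)+\Delta(t)\sinh(R_0/2)\big).\tag{5}$$
> For $0<\varepsilon<1$, we have $R_t\le\varepsilon$ whenever $t\ge\tau\big(\lceil2R_0\rceil+\lceil\log_2(1/\varepsilon)\rceil\big)$. Moreover, for all $R\ge1$,
> $$\tau\le T(R)\le\lceil2R\rceil\,\tau .$$

In particular, $T(1)$ is determined within a factor of two on every data set. From the uniform start, $R_0$ is the range of the fitted log-strengths, and it multiplies $\tau$ only linearly.

Equation (3) also explains the difference between the methods. Both chains $Q$ make the same jumps, but Zermelo's waits at item $i$ in proportion to $W_i$, and the other in proportion to $\mu_i/\omega$. We always have $\mu_i\le W_i$. Also, $\mu_i$ is at most the total weight of the losses of $i$. An item that rarely loses therefore traps Zermelo's chain.

### 3.2 Newman's Iteration

Consider a Bradley–Terry tournament with true strengths $\sigma_1,\dots,\sigma_n$. Each pair independently plays one game with probability $k/n$, and $i$ beats $j$ with probability $\sigma_i/(\sigma_i+\sigma_j)$. Each player thus has about $k$ games, and $k=n$ gives a round robin. Put

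$$\lambda_i=\max(\sigma_i,1/\sigma_i),\qquad \kappa=\max_i\lambda_i,\qquad \sigma_{\max}=\max_i\sigma_i .$$

> **Theorem 2 (Global speed-up).** For every $M\ge1$ there are $C_*,C,c>0$ with the following property. Suppose that $\frac1n\sum_i\lambda_i\le M$ and $C_*\kappa\log^5n\le k\le n$. With probability at least $1-1/n$, the estimate $\hat\pi$ exists and the following hold under either schedule.
>
> **(a)** From every start, and for every $0<\varepsilon\le1/2$, Newman's iteration has $R_t\le\varepsilon$ whenever
> $$t\ge C\big(R_0+\log(1/\varepsilon)\big)\log n .$$
> The same holds for the square-root iteration. The uniform start $\pi^0=\mathbf 1$ has $R_0\le2\log\kappa+1$.
>
> **(b)** From the uniform start, Zermelo's iteration has $R_t\ge\log(c\,\sigma_{\max}/t)$ for all $t\ge1$.

The hypothesis allows $\sigma_{\max}$ to be of order $k/\log^5n$. The speed-up can therefore equal the number of games per player, up to logarithmic factors.

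The condition on $k$ is necessary up to logarithmic factors. A player with $\lambda_i=\kappa$ has at most $Mk/\kappa$ expected losses or at most that many expected wins. If $k=o(\kappa)$, the estimate fails to exist with probability tending to one.

The proof rests on one observation. Newman's update is increasing in the strengths of the opponents. When the opponents are at their true strengths, the ratio of its expected numerator to its expected denominator is exactly $\sigma_i$, whatever the current value of $\pi_i$. This gives an approximate maximum principle that holds at any distance from the solution.

## 4 Examples

The following examples are analytical. The last two are verified in Appendix A.6.

**Heavy-tailed strengths.** Take a round robin whose log-strengths are independent logistic variables of scale $s<1$. Then $\mathbb E\lambda_i<\infty$, while $\kappa$ and $\sigma_{\max}$ are $n^{s+o(1)}$ with high probability. By Theorem 2, Newman's iteration reaches constant accuracy from the uniform start in $O(\log^2n)$ passes. Zermelo's needs at least $n^{s-o(1)}$.

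**The factor $R$ is necessary.** Let players 1 and 2 each beat the other $N\ge1$ times, and likewise players 3 and 4. Every other pair splits two games. Under the parallel schedule, both $\mathcal Z$ and $\mathcal T^{1/2}$ have $T(R)\ge R\tau/16$.

**The square root matters on general data.** Let 2 beat 1, 3 beat 2, and 1 beat 3, once each. Let 3 beat 1 with weight $w=N^2-\frac{N^2+1}{N+1}$. Every large integer weight arises from some real $N$.

> **Theorem 3 (Newman's iteration can be slow).** For these data, $\hat\pi=(1/N,1,N)$. For large $N$, the square-root iteration has $\tau\le2$ under either schedule. However, there is a start with $R_0=1$ from which Newman's iteration has $R_t\ge1/2$ for $\Omega(N)$ passes, under either schedule.

This delay is exponential in the range $2\log N$ of the log-strengths.

## 5 Related Work

Newman (2023) introduced $\mathcal T^1$ for pairwise data, and Yeung et al. (2025) extended his approach to multiway comparisons. The closest analysis is by Han et al. (2026). They derive local convergence factors for a family containing the Zermelo and Newman iterations, and show that the parallel Newman iteration can fail to converge. To our knowledge, Theorem 2 is the first global rate for Newman's iteration and the first proof of its advantage from the uniform start.

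Vojnovic et al. (2023) and Qu et al. (2023) bound the global rate of Zermelo's iteration using the algebraic connectivity of the comparison graph and a bound on the log-strengths. Qu et al. also identify it with Sinkhorn's algorithm. For that algorithm, Franklin & Lorenz (1989) prove projective contraction for positive matrices, Knight (2008) finds the local rate, and Wang (2026) combines a local analysis with a bound on the initial phase. Theorem 1 gives a two-sided characterization for each data set, however sparse. Second-order methods solve matrix scaling by other means (Cohen et al., 2017), and we claim no improvement on their running times.

Several of our ingredients have earlier sources. We take the use of a monotone, homogeneous flow ratio in the projective metric from Adamczyk et al. (2026). Updates equal to half the logarithm of such a ratio also appear in the logistic regression algorithms of Collins et al. (2002), so the square-root update itself is not new. Concave homogeneous maps are studied by Krause (2015), and the step from (4) to (5) adapts the proof of Kantorovich's inequality. Agarwal et al. (2018) accelerate spectral ranking by shortening the holding times of a chain. Finally, arguments that spread a bound through the comparison graph are used in consistency proofs going back to Simons & Yao (1999).

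## 6 Discussion

The flow viewpoint explains the behavior of all three iterations. Zermelo's iteration is slow when strong items trap its chain. Newman's iteration removes these traps, but it can overshoot. The square root prevents the overshoot and retains the speed-up on random tournaments. It is therefore a natural default when little is known about the data.

### 6.1 Limitations and Future Work

Theorem 2 concerns pairwise data drawn from the model on a uniformly random graph. Its moment condition excludes logistic log-strengths of scale one, and we have not optimized its logarithmic factors. Theorem 1 needs no model, but $\tau$ can be large when groups of items are weakly linked. A characterization on arbitrary data for $1/2<\omega\le1$ remains open. We have not run numerical experiments.

## A Proofs

### A.1 Proof of Lemma 1

For a probability vector $q$, call a positive function $f$ a *$q$-mean* if, for all $u>0$,

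$$f(u)\le\sum_jq_ju_j\qquad\text{and}\qquad 1/f(u)\le\sum_jq_j/u_j .$$

The coordinate $u_j$ is a mean for the point mass at $j$. Suppose that each $f_l$ is a $q^l$-mean and that $(\theta_l)$ are probability weights. By the inequalities between means, the weighted arithmetic, geometric and harmonic means of the $f_l$ are all $(\sum_l\theta_lq^l)$-means.

Write $u=\pi/\hat\pi$ and $\bar u_e=\sum_j\hat p_{ej}u_j$, so that $p_{ej}=\hat p_{ej}u_j/\bar u_e$.

**Zermelo's update.** The new value of $u_i$ is

$$\Big(\sum_e\frac{w_e\hat p_{ei}}{W_i}\,\frac1{\bar u_e}\Big)^{-1}.$$

This is a harmonic mean of the $\bar u_e$. Its weight on $j\ne i$ is $h_{ij}/W_i$.

**The flow ratio.** For a contest won by $i$, put $\tilde u_e=\sum_{j\ne i}\hat p_{ej}u_j/(1-\hat p_{ei})$. Then $1-p_{ei}=(1-\hat p_{ei})\tilde u_e/\bar u_e$, which gives

$$\frac{u_iA_i}{\mu_i}=\sum_{e:\,i_e=i}\frac{w_e(1-\hat p_{ei})}{\mu_i}\Big(\frac{\hat p_{ei}}{\tilde u_e}+\frac{1-\hat p_{ei}}{u_i}\Big)^{-1},\qquad \frac{u_i\mu_i}{B_i}=\Big(\sum_{e:\,i_e\ne i}\frac{w_e\hat p_{ei}}{\mu_i}\,\frac1{\bar u_e}\Big)^{-1}.$$

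Both are means, because $\hat A_i=\hat B_i=\mu_i$. In each, contest $e$ contributes weight $w_e\hat p_{ei}\hat p_{ej}/\mu_i$ to $j\ne i$. The new value of $u_i$ is

$$u_i^{1-2\omega}\,(u_iA_i/\mu_i)^\omega\,(u_i\mu_i/B_i)^\omega .$$

For $\omega\le1/2$ this is a geometric mean, with weight $\omega h_{ij}/\mu_i$ on $j\ne i$.

In both cases, the new value is a $Q(i,\cdot)$-mean with $Q_{ii}>0$. The inequalities compose because the matrices are nonnegative, which proves (4). Finally, $P_{ij}>0$ whenever $Q_{ij}>0$, so $P$ is irreducible and aperiodic. ∎

### A.2 Proof of Theorem 1

Write $R=R_0$, and rescale so that $u^0=1+(e^R-1)g$ with $g\in[0,1]^n$. By convexity, $1/u^0\le1-(1-e^{-R})g$.

Fix $i,j$, and put $a=(P^tg)_i$ and $b=(P^tg)_j$. Then $a-b\le\Delta(t)$. By (4) and the arithmetic–geometric mean inequality,

$$\frac{u^t_i}{u^t_j}\le e^{-R}\big(1+(e^R-1)a\big)\big(e^R-(e^R-1)b\big)\le e^{-R}\Big(\frac{1+e^R+(e^R-1)\Delta(t)}2\Big)^2 .$$

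This is (5). Since $\Delta\le1$, the error never increases.

Let $\psi(R)$ be the right side of (5) with $\Delta=1/4$. Hoeffding's lemma gives $\psi(R)\le R/4+R^2/4$, and clearly $0\le\psi'\le1$. Hence $\psi(R)\le R/2$ for $R\le1$, and $\psi(R)\le R-1/2$ for $R\ge1$.

An error $R\ge1$ is therefore at most one after $\lceil2R\rceil-2$ blocks of $\tau$ passes. Each later block halves it. This proves both upper bounds.

For the lower bound, take $u^0=1+\rho\mathbf 1_E$, where the set $E$ attains $\Delta(t)$. By (4), $u^t=1+\rho P^t\mathbf 1_E+O(\rho^2)$. Thus $R_t/R_0\to\Delta(t)$ as $\rho\to0$. This limit exceeds $1/4$ when $t<\tau$. ∎

### A.3 Typical Tournaments

In A.3–A.5, the positive constants $c,C$ and those hidden in $\asymp$ depend only on $M$. Set

$$L=\lceil\log n\rceil,\qquad \eta=\varepsilon_0/\log^2n .$$

We first choose $\varepsilon_0$ small in terms of $M$, and then choose $C_*$ large. This makes $\eta^2k/\kappa$ exceed any desired multiple of $\log n$. It also forces $n$ to be large, since $k\le n$.

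Let $w_{ij}\in\{0,1\}$ indicate that $i$ beat $j$. From now on, $p_{ij}=\pi_i/(\pi_i+\pi_j)$. Put $\alpha_i=\sigma_i/(1+\sigma_i)$ and $\bar\alpha_i=1-\alpha_i$, so that $\alpha_i\bar\alpha_i\ge1/(4\kappa)$.

For $s\ge0$, the ratio $(1+s)/(s+\sigma_j)$ lies between $1$ and $1/\sigma_j$. Consequently, for $s,s'\ge0$,

$$\frac{p_{ij}(\sigma)}{\alpha_i},\quad \frac{p_{ji}(\sigma)}{\bar\alpha_i},\quad \frac{\sigma_j(1+s)(1+s')}{(s+\sigma_j)(s'+\sigma_j)}\quad\text{all lie in }[1/\lambda_j,\lambda_j].\tag{6}$$

Newman's update is $a_i(\pi_i,\pi)/b_i(\pi_i,\pi)$, where

$$a_i(s,\pi)=(1+s)\sum_j\frac{w_{ij}\pi_j}{s+\pi_j},\qquad b_i(s,\pi)=(1+s)\sum_j\frac{w_{ji}}{s+\pi_j}.$$

Let $\bar a_i(s)$ and $\bar b_i(s)$ be their expectations at $\pi=\sigma$. The set $V=\{j:\lambda_j\le2M\}$ has at least $n/2$ members. Direct computation and (6) give

$$\bar a_i(s)=\sigma_i\bar b_i(s),\qquad \bar a_i(s)\asymp k\alpha_i,\qquad \bar b_i(s)\asymp k\bar\alpha_i .\tag{7}$$

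Split $V$ into sets $V_1,V_2$ of size at least $n/5$, with all of $V_1$ preceding $V_2$ in the cyclic order. Say that $U\subseteq V$ *guides* $i$ if $i$ has at least $k\alpha_i/(100M)$ wins against $U$ and at least $k\bar\alpha_i/(100M)$ losses to $U$.

The *mirror image* of a tournament reverses every outcome and inverts all strengths. It preserves the model assumptions and the guiding relation, and it commutes with Newman's update.

**Lemma 2.** *There is $n_0\le Cn/k$ such that, with probability at least $1-1/n$, the tournament and its mirror image satisfy the following.*

- **(E1)** *For every $i$, $W_i\le2Mk\alpha_i$. Each of $V_1,V_2$ guides $i$, even after any $L$ opponents of $i$ are removed from it.*
- **(E2)** *Every $U\subseteq V$ with $|U|\ge n/10$ guides all but at most $n_0$ members of $V$.*
- **(E3)** *Every set of $z\le2n_0$ players contains at most $zL/10$ games.*
- **(E4)** *For every $i$ and $0\le s\le3\sigma_i$, we have $a_i(s,\sigma)\le(1+2\eta)\bar a_i(s)$. Also, $b_i(s,\sigma)\ge(1-4\eta)\bar b_i(s)$, even after any $L$ terms are removed from its sum.*
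- **(E5)** *At $\pi=\sigma$, the quantities $A_i$, $B_i$ and $H_i=\sum_j(w_{ij}+w_{ji})p_{ij}p_{ji}$ are within a factor $1\pm\eta$ of their common mean $\bar H_i\asymp k\alpha_i\bar\alpha_i$.*

*Proof.* **(E1) and (E5).** By (6), $\mathbb EW_i\le Mk\alpha_i$. The expected wins and losses against either half of $V$ are at least $k\alpha_i/(12M)$ and $k\bar\alpha_i/(12M)$. The three sums in (E5) have mean $\frac kn\sum_{j\ne i}p_{ij}p_{ji}\asymp k\alpha_i\bar\alpha_i$. All these sums have independent terms in $[0,1]$ and means at least $ck/\kappa$, which is much larger than $L$. Chernoff's bounds give failure probability at most $2e^{-c\eta^2k/\kappa}$ for each.

**(E2).** Let $z=\lceil C'n/k\rceil$ for a large constant $C'$. We have $z\le n/20$. Suppose that every member of a set $Z\subseteq V$ of size $z$ has too few wins against $U$.

The number of wins of $Z$ against $U\setminus Z$ has mean at least $\frac{k}{40M}\sum_{i\in Z}\alpha_i\ge ckz$, and it would be below half its mean. This has probability at most $e^{-ckz/8}\le8^{-n}$. Take a union bound over the at most $4^n$ pairs $(U,Z)$, repeat for losses, and set $n_0=2z$.

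**(E3).** A fixed set of size $z\le2n_0$ contains at least $g=\lceil zL/10\rceil$ games with probability at most

$$\Big(\frac{ez^2k}{gn}\Big)^g\le(C/L)^{zL/10}\le n^{-4z}.$$

There are at most $n^z$ such sets.

**(E4).** Fix $i$ and $s$. Each term of $a_i$ is at most $1+s\le3/\bar\alpha_i$. By (7) and Chernoff's bound, $a_i\le(1+\eta)\bar a_i$ except with probability $e^{-c\eta^2k/\kappa}$.

The terms $X_j$ of $b_i$ satisfy

$$v:=\sum_j\mathbb EX_j^2\le\frac kn\sum_j\frac{\sigma_j}{\sigma_i}\max(1,\sigma_j^{-2})\le\frac{Mk}{\sigma_i}\le\frac{C\kappa}{k}\,\bar b_i^{\,2}.$$

Truncate each term at $\ell=\eta\bar b_i/L$. This lowers the mean of the sum by at most $v/\ell\le\eta\bar b_i$.

A sum of independent nonnegative variables whose second moments total at most $v$ falls $\delta$ below its mean with probability at most $e^{-\delta^2/(2v)}$ (Maurer, 2003). The truncated sum is therefore at least $(1-2\eta)\bar b_i$, except with probability $e^{-c\eta^2k/\kappa}$. Removing $L$ truncated terms costs at most $\eta\bar b_i$.

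Apply these bounds on a grid of spacing $n^{-2}$ in $[0,3\sigma_i]$, which has $O(n^3)$ points. The logarithmic derivative in $s$ of every nonzero term is at most $\kappa\le n$ in absolute value. Between grid points, the sums and their means thus change by factors within $e^{\pm1/n}$. This proves (E4), and a union bound proves the lemma. ∎

We assume (E1)–(E5) from now on, and record two consequences.

**Existence of the estimate.** Suppose that a nonempty proper set $Z$ never loses to its complement. By mirror symmetry, we may assume that $U=V_1\setminus Z$ contains at least half of $V_1$. Since $U$ guides no member of $Z$, (E2) gives $|Z\cap V_1|\le n_0$.

By (E1), every member of $Z$ has more than $L$ opponents in $Z\cap V_1$. This set is therefore nonempty and violates (E3). Hence the data are strongly connected.

**Closure of small sets.** If $|Z|\le n_0$, there is a set $Z^+$ such that

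$$|Z^+|\le|Z|/4,\quad\text{and every }i\notin Z^+\text{ has at most }L\text{ opponents in }Z\cup Z^+.\tag{8}$$

To construct it, start from the empty set and repeatedly add a player who violates the second condition. Members of $Z$ may be added too. If $Z$ is empty, nothing is added.

Otherwise, suppose that $q=\lfloor|Z|/4\rfloor+1$ players have been added. Then $Z\cup Z^+$ has at most $\min(5q,2n_0)$ members and contains more than $qL/2$ games. This contradicts (E3).

### A.4 An Approximate Maximum Principle

Consider an update that reads a vector $x$ and returns a new value $x_i'$. Call it *$(\xi,c_0)$-averaging on an interval $I$* if the following holds for all $x\in I^n$, $K\in I$ and $y\in[0,1]$. Suppose that

- $x_i\le K+1$,
- at most $L$ opponents $j$ of $i$ have $x_j>K$, and
- $x\le K-y$ on a set that guides $i$.

Then

$$x_i'\le K+\xi-c_0y.\tag{9}$$

We require the same implication with $x,x_i',K$ replaced by their negatives.

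**Lemma 3.** *In the coordinates $x=\log(\pi/\sigma)$, Newman's update is $(C\eta,c)$-averaging on $\mathbb R$.*

*Proof.* By mirror symmetry, it suffices to prove (9). By homogeneity, take $K=0$, so that $s=\pi_i\le3\sigma_i$.

The terms of $a_i$ increase with $\pi_j$, and those of $b_i$ decrease. Opponents with $x_j>0$ contribute at most $L(1+s)\le\eta\bar a_i$ to $a_i$. We discard their terms from $b_i$.

For $j$ in the guiding set, (6) gives

$$\frac1{s+\pi_j}-\frac1{s+\sigma_j}\ge\frac{(1-e^{-y})\sigma_j}{(s+\sigma_j)^2}\ge\frac{y}{4M(1+s)^2}.$$

Relative to $\pi=\sigma$, each win against this set lowers $a_i$ by at least $\frac y{4M}\frac s{1+s}$. Each loss to it raises $b_i$ by at least $\frac y{4M}\frac1{1+s}$. The definition of guiding, (7) and (E4) now give

$$\frac{a_i(s,\pi)}{\bar a_i(s)}\le1+3\eta-\frac{cys}{1+s},\qquad \frac{b_i(s,\pi)}{\bar b_i(s)}\ge1-4\eta+\frac{cy}{1+s}.$$

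Since $\bar a_i=\sigma_i\bar b_i$, taking logarithms yields $x_i'\le C\eta-cy/2$. ∎

To treat both schedules together, divide the run into *stages*, each with a *reference set*. A parallel pass is one stage, with reference set $V_1$. A cyclic pass is cut after the last member of $V_1$ into two stages, with reference sets $V_2$ and $V_1$ respectively. Under either schedule:

- Values read on the reference set date from the start of the stage.
- Each stage updates the whole of the next reference set.
- Any two consecutive stages update every player.

An *epoch* consists of $m=2\lceil\log_2n\rceil+4$ stages. It is a whole number of passes, and at most $m$ of them.

**Lemma 4.** *Let $0<c_0\le1$ and $\zeta=\xi/c_0$, with $m\zeta\le1/2$. Start an epoch at $x$, and put $R=\operatorname{osc}(x)$. Suppose that every update is $(\xi,c_0)$-averaging on $[\min x-1,\max x+1]$. Then the oscillation is at most $R+2m\zeta$ throughout the epoch. At its end, the oscillation is at most*

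$$R-\tfrac12c_0^3\min(R,1)+2m\zeta .\tag{10}$$

*Proof.* Let $K_t=\max x+t\zeta$, where $x$ is the starting vector. During or at the end of stage $t$, call a player *$\rho$-low* if its value is at most $K_t-\rho$.

**The extremes move little.** All values during stage $t$ are at most $K_t$. This follows by induction over updates. The reference set is at most $K_t-\zeta$ and guides everyone, so (9) applies with $K=K_t$ and $y=\zeta$. Running the reflected induction at the same time shows that the minimum falls by at most $t\zeta$. This keeps all values in the required interval and proves the first claim.

Taking $y=\zeta+\rho$ instead gives a further fact for $\rho\le1/2$:

$(*)$ If the members of the reference set that were $\rho$-low after the previous stage guide $i$, then updating $i$ makes it $c_0\rho$-low.

**Most players become low.** Put $\rho=\frac12\min(R,1)$. After replacing $x$ by $-x$ if necessary, at least half of the first reference set is initially $\rho$-low. By (E2) and $(*)$, all but at most $n_0$ members of the second reference set are $c_0\rho$-low after stage 1.

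Let $Z$ be the set of exceptions. By (8), (E1) and $(*)$, every player outside $Z^+$ who is updated in stage 2 becomes $c_0^2\rho$-low. Repeat this argument in stage 3. These two stages update everyone, so afterwards all but at most $n_0/4+n_0/16$ players are $\rho'$-low, where $\rho'=c_0^3\rho$.

**The exceptions disappear.** Let $Z$ now be the set of players who are not $\rho'$-low, with $|Z|\le n_0$. We claim that, during the next two stages, each update of a player $i\notin Z^+$ leaves it $\rho'$-low.

By induction over updates, all players outside $Z\cup Z^+$ are $\rho'$-low. In stage $t$, take $K=K_t-\rho'$. Then $x_i\le K+1$, and at most $L$ opponents of $i$ exceed $K$, by (8). The reference set minus $Z\cup Z^+$ is at most $K-\zeta$, and it guides $i$ by (E1). Now (9) with $y=\zeta$ gives $x_i'\le K$, as claimed.

The number of exceptions thus falls by a factor of four every two stages. At the end of the epoch, every value is at most $K_m-\rho'$. Together with the bound on the minimum, this proves (10). ∎

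### A.5 Proof of Theorem 2

**Approaching the true strengths.** Apply Lemmas 3 and 4 with $\xi=C\eta$. We may decrease $c_0$, so one constant serves here and below. Put

$$r=8m\zeta/c_0^3\le C\varepsilon_0/\log n,$$

and take $\varepsilon_0$ small enough that $r\le1/10$.

Let $D=d_H(\pi,\sigma)$. By (10), an epoch decreases $D$ by at least $\frac14c_0^3\min(D,1)$ when $D\ge r$. It also preserves the bound $D\le r$. Since $\hat\pi$ is a fixed point, it follows that $d_H(\hat\pi,\sigma)\le r$. This gives the stated bound on $R_0$ for the uniform start.

Let $r'=\max(r,\varepsilon/4)$. After $C(R_0+\log(1/\varepsilon))$ epochs, we have $D\le r'$ at the end of every epoch and $D\le2r'$ in between. If $r\le\varepsilon/4$, the triangle inequality proves (a) for Newman's iteration. Otherwise, all later iterates satisfy $D\le2r$.

**Approaching the estimate.** In logarithmic coordinates, the Jacobian $J$ of Newman's update has unit row sums and off-diagonal entries

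$$J_{ij}=p_{ij}p_{ji}\Big(\frac{w_{ij}}{A_i}+\frac{w_{ji}}{B_i}\Big)\ge0 .$$

At $\pi=\sigma$, (E5) and (6) give

$$\sum_{j\ne i}J_{ij}=1+O(\eta),\qquad \max_{j\ne i}J_{ij}\le\frac{C\kappa}k,\qquad \sum_{j\in U\setminus\{i\}}J_{ij}\ge c\ \text{ if $U$ guides $i$}.$$

On the set $D\le2r$, each $p_{ij}$ changes by a factor within $e^{\pm2r}$. Each off-diagonal entry therefore changes by a factor within $e^{\pm6r}$. The last two bounds persist with different constants, and $|J_{ii}|\le Cr$.

This set is convex in logarithmic coordinates. Hence each update of $z=\log(\pi/\hat\pi)$ has the form $z_i'=\sum_j\bar J_{ij}z_j$, where the averaged Jacobian $\bar J$ satisfies the same bounds.

Freeze these coefficients along one epoch, and rescale $z$ to have initial oscillation one. The interval in Lemma 4 then has length three. Under the hypotheses of (9),

$$z_i'-K=\sum_j\bar J_{ij}(z_j-K)\le3|\bar J_{ii}|+3L\max_{j\ne i}\bar J_{ij}-cy\le\frac{C\varepsilon_0}{\log n}-cy.$$

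The reflected inequality holds by linearity. For small $\varepsilon_0$, Lemma 4 applies with $2m\zeta\le c_0^3/4$. Each epoch therefore multiplies $d_H(\pi,\hat\pi)$ by at most $1-c_0^3/4$, and at most doubles it in between. Another $C\log(1/\varepsilon)$ epochs prove (a) for Newman's iteration.

**The square root.** Its matrix is $Q=(I+J(\hat\pi))/2$, which is nonnegative. The same calculation applies, and the diagonal term can be bounded by treating $i$ as follows: nonnegativity and $z_i\le K$ make it nonpositive, but (9) also allows $K<z_i\le K+1$. We therefore use the contraction just proved instead of (9).

For the parallel schedule, that argument applied to the constant matrix $J=J(\hat\pi)$ gives

$$\operatorname{osc}(J^sz)\le2(1-c)^{\lfloor s/m\rfloor}\operatorname{osc}(z).$$

Since $Q^t=\mathbb E J^S$ with $S$ binomial with parameters $(t,1/2)$, we obtain $\Delta(t)\le1/4$ for $t=Cm$.

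The following argument covers the cyclic schedule. Let $\operatorname{osc}(z)=1$. The maximum cannot increase and the minimum cannot decrease. Inequality (9) holds with slack $\xi=CL\kappa/k$ whenever $z_i\le K$, and otherwise with the extra term $Q_{ii}(z_i-K)$, where $Q_{ii}\le2/3$.

The first two steps of Lemma 4 use only the case $z_i\le K$. After three stages, and possibly a change of sign, we thus have $z\le K'$ outside a set $Z$ of size at most $n_0$, where $K'$ is below the initial maximum by a constant. Put $Y=Z\cup Z^+$. The induction in the third step, applied only to players outside $Y$, also uses only that case. It shows that these players remain below $K'+t\zeta$ for the next $t=Cm$ stages.

It remains to bound the values on $Y$. Put $Y_0=Y$, and let $Y_{l+1}$ consist of the members of $Y_l$ with more than $L$ opponents in $Y_l$. By (E3), $|Y_{l+1}|\le|Y_l|/5$. Assign to $i\in Y_l\setminus Y_{l+1}$ the level $\ell(i)=l+1\le m$, and assign level zero outside $Y$.

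From $i\in Y$, a step of $Q$ moves to another player of level at least $\ell(i)$ with probability at most $CL\kappa/k\le C/\log^4n$. It leaves $i$ with probability at least $1/3$. Its expected change in level is therefore at most $-1/4$.

Under either schedule, a step of $P$ consists of at least one step of $Q$. By optional stopping, the chain leaves $Y$ within $8m$ passes with probability at least $1/2$. Now trace a final value backwards through the updates, stopping when the chain first leaves $Y$. This expresses the value as an average that puts weight at least $1/2$ on values below $K'+Cm\zeta$.

Since $m\zeta=o(1)$, every value ends a constant below the initial maximum. Thus $\Delta(Cm)\le1-c$ and $\tau\le C\log n$. Theorem 1 completes (a).

**Zermelo's iteration.** Normalize $\hat\pi$ so that $\hat\pi_j\asymp\sigma_j$. For pairwise data,

$$\mathcal Z_j(\pi)=W_j\Big/\sum_l\frac{w_{jl}+w_{lj}}{\pi_j+\pi_l}.$$

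In the first stage, $\pi_j$ and the reference values equal one. By (E1), every updated value is at most $C\alpha_j$. Under the cyclic schedule, the second reference set is then bounded by $C$, and the same estimate applies. After one pass, we therefore have $u_j^1\le C\bar\alpha_j\le C$ for all $j$.

Let $i$ be the strongest player. By (E1), (E5) and $d_H(\hat\pi,\sigma)\le r$,

$$1-Q_{ii}=\sum_{j\ne i}h_{ij}/W_i\le C\bar\alpha_i .$$

Since $P^{t-1}(i,i)\ge Q_{ii}^{t-1}$, the first inequality in (4) gives

$$u_i^t\le(P^{t-1}u^1)_i\le Ct/\sigma_{\max}.\tag{11}$$

Let $\nu$ be the stationary law of $P$. Under the parallel schedule, $\nu_j\propto W_j$. Under the cyclic schedule, summing the updates that form $x'=Px$ gives

$$\sum_jW_j(x_j'-x_j)=\sum_j\sum_{l>j}h_{jl}(x_j'-x_j),$$

so $\nu_j\propto W_j-\sum_{l>j}h_{jl}$.

In both cases, the unnormalized weights sum to at least $\frac12\sum_jW_j\ge cnk$. Hence $\nu_j\le C/n$. The second inequality in (4) yields

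$$\sum_j\nu_j/u_j^t\le\sum_j\nu_j\hat\pi_j\le C .$$

Some $j$ therefore has $u_j^t\ge c$. Together with (11), this proves (b). ∎

### A.6 The Examples

**Four players.** By symmetry, $\hat\pi$ is uniform. We have $W_i=2\mu_i=N+2$, so the two iterations share the same $Q$. All its entries are at least $1/(2N+4)$. Hence $\Delta(1)\le1-2/(N+2)$ and $\tau\le N+2$.

Start from $\pi=(e^R,e^R,1,1)$. Both iterations preserve equality within each pair. The flows $A_i,B_i$ then lie in $[N/2,N/2+2]$, and Zermelo's denominators lie in $[N,N+4]$. Each pass thus changes the error by at most $4/N$. It follows that $T(R)\ge3RN/16\ge R\tau/16$.

**Proof of Theorem 3.** At $(1/N,1,N)$, we have

$$A_2=B_2=\frac1{N+1},\qquad A_1=B_1=A_3=B_3=\frac{N^2}{N^2+1}.$$

This point is therefore $\hat\pi$.

For $\omega=1/2$, every row of $Q$ tends to $(\frac12,0,\frac12)$ as $N\to\infty$. Thus $\Delta(1)$ tends to $0$ under the parallel schedule and to $1/4$ under the cyclic schedule. Since $\Delta(2)\le\Delta(1)^2$, we have $\tau\le2$ for large $N$.

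Newman's updates are

$$\pi_1'=\frac{\pi_3}{w+\frac{\pi_1+\pi_3}{\pi_1+\pi_2}},\qquad \pi_2'=\pi_1\frac{\pi_2+\pi_3}{\pi_1+\pi_2},\qquad \pi_3'=w\pi_1+\pi_2\frac{\pi_1+\pi_3}{\pi_2+\pi_3}.$$

Put $x=\log(\pi/\hat\pi)$. Uniformly over $\operatorname{osc}(x)\le3$, these become

$$x_1'=x_3+O(1/N),\qquad x_2'=x_1+x_3-x_2+O(1/N),\qquad x_3'=x_1+O(1/N).$$

Start at $x=(0,1,0)$, and let $y=x_2-(x_1+x_3)/2$. Under single-player updates in any order, $|x_1-x_3|$ remains $O(1/N)$, and each update changes $|y|$ by $O(1/N)$. A parallel pass changes each of $|x_1-x_3|$ and $|y|$ by $O(1/N)$.

By induction, $|y|\in[\frac12,\frac32]$ and $|x_1-x_3|\le1$ for $\Omega(N)$ passes. Throughout that time, $\frac12\le\operatorname{osc}(x)\le3$. ∎
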